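\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\lo}{\underline{f}}
\newcommand{\up}{\overline{f}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Problem}

\begin{document}
\title{A Short Proof of the Sandwich Guarantee for Continuous Activity Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous activity maximization (CAM) asks how to divide a marketing budget so that the expected activity between influenced users is largest. Guo, Chen and Wu gave a sandwich algorithm for CAM with a data-dependent approximation ratio. Their proof rests on the analysis of the IMM algorithm, which needs two martingale tail inequalities, a case analysis over doubling rounds, and a further argument for the random sample size. We replace this analysis with one bound on an expectation, valid at whatever time the sampling stops. The result is a short, self-contained proof of the same ratio, for the same algorithm, with the same sample sizes. Only a degenerate case, in which the printed statement is false, needs a corrected parameter. The argument also shows that the original IMM algorithm is correct without regenerating its samples.
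\end{abstract}

\begin{IEEEkeywords}
Activity Maximization, Lattice, Social Networks, Stopping Time, Sandwich Approximation Framework
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{message} given to a few users of a social platform can reach many others through their contacts. Kempe et al.\ \cite{kkt} formulated the choice of these first users as influence maximization (IM), under the independent cascade (IC) and linear threshold (LT) models. They also considered marketing strategies, which make each user a seed only with some probability.

Wang et al.\ \cite{wang} changed the objective from the number of influenced users to the total strength of the edges between them. Later, Guo, Chen and Wu \cite{gcw} combined this objective with marketing strategies on a lattice and obtained the CAM problem. Its objective does not have diminishing returns. Their algorithm therefore maximizes a lower and an upper bound by a lattice version of IMM \cite{imm}, and keeps the best candidate. Their main theorem \cite[Theorem 14]{gcw} gives a data-dependent ratio for this algorithm.

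The last step of that theorem is a short comparison. The work lies in showing that IMM approximates the two bounds, which \cite[Theorems 12 and 13]{gcw} state by adaptation of \cite{imm,issue,cwy}. The difficulty is that both the number of samples and the selected strategy depend on the samples. In this paper, we use an exponential moment bound that allows both kinds of dependence from the start. Our contributions are as follows:
\begin{enumerate}
\item We prove the IMM guarantee from that bound (Lemma \ref{lem:stop}) and two applications of Markov's inequality. Only the last doubling round is examined, and no independence between the two stages is needed.
\item We give a complete proof of the main theorem of \cite{gcw} (Theorem \ref{thm:main}), with an explicit success probability. Beyond basic probability, we quote only Hoeffding's inequality, for the final comparison of three candidates.
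\item The same proof covers the unmodified IMM algorithm, which answers a question of Chen \cite{issue}.
\end{enumerate}

\textbf{Organization:} Sec.\ II reviews earlier work and Sec.\ III states the problem. Sec.\ IV and Sec.\ V treat the objective and its bounds. Sec.\ VI proves the guarantees, Sec.\ VII compares them with the earlier ones, and Sec.\ VIII concludes.

\section{Related Work}
Borgs et al.\ \cite{borgs} introduced reverse influence sampling. Tang et al.\ \cite{imm} built IMM on it, and the algorithm and constants below go back to them. Chen \cite{issue} observed that their analysis applies fixed-length tail bounds to a sample of random length. He repaired it by modifying the algorithm in either of two ways, and asked whether a modification is necessary. Short analyses of reverse sampling appear in the recent work of Seddighin \cite{sed} and Zhang \cite{zhang}. They concern other algorithms, with larger constants, and their sample sizes rely on being able to seed any node at unit cost, which fails in CAM. The sandwich comparison is due to Lu et al.\ \cite{lu}. A recent application \cite{xchen} still imports its sampling analysis, in that case from OPIM-C \cite{opim}.

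On lattices, diminishing returns were studied by Soma and Yoshida \cite{soma}. Chen, Wu and Yu \cite{cwy} extended IMM to this setting, and their work is the closest to ours after \cite{gcw}. Our Lemma \ref{lem:greedy} is their product lemma followed by the greedy argument of Nemhauser et al.\ \cite{nwf}. The two bounds and their sampling identities (Lemma \ref{lem:bounds}) come from \cite{wang,gcw}.

The tool behind Lemma \ref{lem:stop} is classical. It is the exponential supermartingale method, which goes back to Ville \cite{ville} and is surveyed by Howard et al.\ \cite{howard}. Nguyen et al.\ \cite{nguyen} used time-uniform martingale bounds for a different adaptive coverage algorithm. What we add is the proof of Theorem \ref{thm:imm}, which derives both stages of IMM, with their exact constants, from this one lemma.

\section{Problem Formulation}
\subsection{Influence Model and Realization}
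A social network is a finite directed graph $G=(V,E)$. We use both diffusion models in their live-edge form \cite{kkt}.

\begin{defn}[Realization]
A realization ${\rm g}$ is a random spanning subgraph of $G$. In the IC-model, each edge $(u,v)$ is kept independently with probability $p_{uv}$. In the LT-model, each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $b_{uv}$.
\end{defn}

Let $R_{\rm g}(v)$ be the set of nodes that reach $v$ in ${\rm g}$, including $v$. A seed set $S$ makes $v$ \emph{active} if $S$ meets $R_{\rm g}(v)$.

\subsection{Problem Definition}
Each edge has a strength $A_{uv}\ge0$, and $T=\sum_{(u,v)\in E}A_{uv}$. A strategy is a point $\x$ of $\X=\{0,t,2t,\dots\}^d$. It is \emph{feasible} if $|\x|=\sum_ix_i\le k$. We take $K=k/t$ to be a positive integer, since rounding $k$ down to a multiple of $t$ does not change the feasible set.

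A function $h$ on $\X$ is \emph{monotone} if it is nondecreasing in each coordinate. It is \emph{DR-submodular} if each gain $h(\x+t\vec e_i)-h(\x)$ is nonincreasing in $\x$. As in \cite{gcw}, every node $u$ has a monotone DR-submodular function $h_u:\X\to[0,1]$. We write $S\sim\x$ for the random seed set that contains each $u$ with probability $h_u(\x)$, independently of the other nodes and of ${\rm g}$.

\begin{pro}[CAM \cite{gcw}]
Find a feasible $\x$ that maximizes
\[
f(\x)=\sum_{(u,v)\in E}A_{uv}\Pr_{S\sim\x,\,{\rm g}}[u\text{ and }v\text{ are active}].
\]
\end{pro}

This function is called $f_c$ in \cite{gcw}. Throughout, $c=1-1/e$, and we fix $\eps\in(0,c)$, $\ell>0$ and $\gamma,\delta\in(0,1)$.

\section{Properties of CAM}
We only need to estimate $f$ at a given strategy. One \emph{simulation} draws $S\sim\x$ and ${\rm g}$, and returns the total strength of the edges with both ends active. Its value lies in $[0,T]$ and has mean $f(\x)$. By Hoeffding's inequality \cite{hoeffding}, the average $\dot f(\x)$ of $q$ independent simulations differs from $f(\x)$ by $z>0$ or more with probability at most $2e^{-2qz^2/T^2}$. So for any $a>0$,
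\begin{equation}\label{eq:mc}
q\ge\frac{T^2\ln(2/\delta)}{2\gamma^2a^2}
\ \Longrightarrow\
\Pr\big[|\dot f(\x)-f(\x)|>\gamma a\big]\le\delta .
\end{equation}
The choice in \cite{gcw} is $a=a_0(\x)$, where
\[
a_0(\x)=\sum_{(u,v)\in E}A_{uv}h_u(\x)h_v(\x).
\]
Since seeds are active, $a_0(\x)\le f(\x)$.

\section{Upper and Lower Bound}
\subsection{Bounds Definition}
The lower bound counts an edge only if a single seed reaches both of its ends. The upper bound counts half of the edge for each active end:
\begin{align*}
\lo(\x)&=\sum_{(u,v)\in E}A_{uv}\Pr[S\cap R_{\rm g}(u)\cap R_{\rm g}(v)\ne\emptyset],\\
\up(\x)&=\sum_{(u,v)\in E}A_{uv}\,\frac{\Pr[u\text{ active}]+\Pr[v\text{ active}]}{2}.
\end{align*}

\subsection{Properties of the Bounds}
Draw an edge $(u,v)$ with probability $A_{uv}/T$, and independently a realization ${\rm g}$. Let $R^L=R_{\rm g}(u)\cap R_{\rm g}(v)$, and let $R^U$ be $R_{\rm g}(u)$ or $R_{\rm g}(v)$ according to a fair coin. These are the sets given by the RE-sampling and RN-sampling of \cite{gcw}, where the total node weight $W$ equals $T$. For a set $R\subseteq V$, put
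\[
H(R,\x)=\Pr_{S\sim\x}[S\cap R\ne\emptyset]=1-\prod_{w\in R}(1-h_w(\x)).
\]

\begin{lem}\label{lem:bounds}
For every $\x\in\X$,
\[
T\,\E H(R^L,\x)=\lo(\x)\le f(\x)\le\up(\x)=T\,\E H(R^U,\x).
\]
\end{lem}
\begin{proof}
The inequalities hold edge by edge. If one seed reaches both ends, then both are active, and this is at most as likely as either given end being active. For the equalities, the definitions say that $\lo(\x)/T$ and $\up(\x)/T$ are the probabilities that an independent $S\sim\x$ meets $R^L$ and $R^U$, respectively. Now condition on the sampled set.
\end{proof}

\section{Algorithms}
We treat both bounds at once. Let $R$ be $R^L$ or $R^U$, let $R_1,R_2,\dots$ be independent copies of $R$, and put
\[
\phi(\x)=\E H(R,\x),\qquad F_\theta(\x)=\sum_{j=1}^{\theta}H(R_j,\x).
\]
The procedure lattice-Greedy$(F_\theta)$ starts at $\vec0$ and takes $K$ steps. Each step adds a vector $t\vec e_i$ of largest gain in $F_\theta$.

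Its output lies in $\X_k=\{\x\in\X:|\x|=k\}$. Counting step sequences gives $|\X_k|\le d^K$. For $K\ge2$ we also have $|\X_k|\le K^d$, because $\x/t$ lies in $\{0,\dots,K-1\}^d$ unless it is some $K\vec e_i$, which we encode by $\vec e_i$. Hence $|\X_k|\le e^M$, where
\[
M=\begin{cases}\min(K\ln d,\ d\ln K)&\text{if }K\ge2,\\ \ln d&\text{if }K=1.\end{cases}
\]

\subsection{Sampling Techniques}
We need one deterministic and one probabilistic fact about $F_\theta$.

\begin{lem}\label{lem:greedy}
The output $\x^\circ$ of lattice-Greedy$(F_\theta)$ satisfies $F_\theta(\x^\circ)\ge cF_\theta(\vec y)$ for every feasible $\vec y$.
\end{lem}
\begin{proof}
Write $\nabla_iP(\x)=P(\x)-P(\x+t\vec e_i)$. Consider the functions $P$ for which $P$ and all $\nabla_iP$ are nonnegative and nonincreasing. They include $1$ and each $1-h_w$. They are closed under products, because
\[
\nabla_i(PQ)(\x)=Q(\x)\,\nabla_iP(\x)+P(\x+t\vec e_i)\,\nabla_iQ(\x).
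\]
So each $H(R_j,\cdot)$, and hence $F=F_\theta$, is monotone and DR-submodular. Since $\vec y$ is a sum of at most $K$ steps,
\begin{align*}
F(\vec y)-F(\x)&\le F(\x+\vec y)-F(\x)\\
&\le K\max_i\big(F(\x+t\vec e_i)-F(\x)\big).
\end{align*}
After a greedy step, the gap $F(\vec y)-F(\x)$ is therefore at most $1-1/K$ times its previous value. As $F(\vec0)\ge0$, the final gap is at most $(1-1/K)^KF(\vec y)\le F(\vec y)/e$.
\end{proof}

Call an almost surely finite sample count $\tau$ a \emph{stopping time} if the decision to draw $R_j$ does not look at $R_j$. Precisely, each $R_j$ is independent of $(R_1,\dots,R_{j-1},\mathbb I[\tau\ge j])$. For real $s$, define
\[
D_s(\theta,\x)=sF_\theta(\x)-(e^s-1)\,\theta\phi(\x).
\]

\begin{lem}\label{lem:stop}
Fix $s\in\mathbb R$ and a finite set $\mathcal Y\subseteq\X$. Let $\tau$ be a stopping time, and let $\vec\xi\in\mathcal Y$ depend on the samples in any way. Then
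\[
\E\,e^{D_s(\tau,\vec\xi)}\le|\mathcal Y|.
\]
\end{lem}
\begin{proof}
Fix $\x$ and put $Z_j=e^{D_s(j,\x)}$, so that $Z_0=1$. By convexity, $e^{sy}\le1+(e^s-1)y$ for $y\in[0,1]$. Hence
\[
\E\,e^{sH(R_j,\x)}\le1+(e^s-1)\phi(\x)\le e^{(e^s-1)\phi(\x)}.
\]
Thus $Z_j/Z_{j-1}$, which depends only on $R_j$, has mean at most $1$. It is independent of $\mathbb I[\tau\ge j]Z_{j-1}$, so for every $N$,
\[
\E Z_{\min(\tau,N)}=1+\sum_{j=1}^N\E\big[\mathbb I[\tau\ge j](Z_j-Z_{j-1})\big]\le1 .
\]
Fatou's lemma gives $\E Z_\tau\le1$. Finally, $e^{D_s(\tau,\vec\xi)}\le\sum_{\x\in\mathcal Y}e^{D_s(\tau,\x)}$.
\end{proof}

\subsection{Modified IMM on Lattice}
Algorithm \ref{alg:imm} is IMM-LB of \cite{gcw} when $R=R^L$, and IMM-UB when $R=R^U$. Its parameters are
\begin{gather*}
\alpha=\sqrt{\ell\ln T+\ln2},\qquad \beta=\sqrt{c(M+\alpha^2)},\\
\eps'=\sqrt2\,\eps,\qquad \kappa=c\alpha+\beta,\qquad \lambda^*=2T\kappa^2/\eps^2,\\
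\lambda'=(2+\tfrac23\eps')(M+\ell\ln T+\ln\log_2T)\,T/\eps'^2 .
\end{gather*}

\begin{algorithm}[!t]
\caption{\textbf{IMM $(R)$}}\label{alg:imm}
\begin{algorithmic}[1]
\FOR{$y=T/2,\ T/4,\ T/8,\dots$}
\STATE Add copies of $R$ until their number $\theta$ exceeds $\lambda'/y$
\STATE $\x^\circ\leftarrow$ lattice-Greedy$(F_\theta)$
\STATE $\LB\leftarrow TF_\theta(\x^\circ)/((1+\eps')\theta)$
\STATE \textbf{if} $\LB\ge y$ \textbf{then break}
\ENDFOR
\STATE Replace the samples with $\tau=\lfloor\lambda^*/\LB\rfloor+1$ fresh ones
\STATE $\hat{\x}\leftarrow$ lattice-Greedy$(F_\tau)$
\RETURN $\hat{\x}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:imm}
Let $\x^*$ maximize $\phi$ over the feasible strategies. Suppose that $T\ge4$ and $\OPT=T\phi(\x^*)>0$. Then Algorithm \ref{alg:imm} halts almost surely, and with probability at least $1-T^{-\ell}$,
\[
\LB\le\OPT\quad\text{and}\quad\phi(\hat{\x})\ge(c-\eps)\phi(\x^*).
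\]
\end{thm}
\begin{proof}
By Lemma \ref{lem:greedy}, $F_\theta(\x^\circ)/\theta\ge cF_\theta(\x^*)/\theta$. The right side tends to $c\phi(\x^*)>0$ by the law of large numbers, while $y\to0$. So the loop ends almost surely. Let $\theta$, $\x^\circ$ and $\LB$ denote their final values. Both $\theta$ and $\tau$ are stopping times for their sample sequences. There are two ways to fail, and we show that each has probability at most $e^{-\alpha^2}=T^{-\ell}/2$.

\emph{(i) $\LB>\OPT$.} Put $\nu=\theta\LB/T$. Then $F_\theta(\x^\circ)=(1+\eps')\nu$ by line 4, and $\nu\ge\lambda'/T$ by lines 2 and 5. On event (i) we also have $\theta\phi(\x^\circ)\le\nu$. So with $\sigma=\ln(1+\eps')$,
\begin{align*}
D_\sigma(\theta,\x^\circ)&\ge\nu\big((1+\eps')\ln(1+\eps')-\eps'\big)\\
&\ge\frac{\nu\,\eps'^2}{2+2\eps'/3}\ \ge\ M+\alpha^2 .
\end{align*}
For the middle inequality, both functions of $\eps'$ vanish at $0$ with their first derivatives, and their second derivatives satisfy $(1+\eps')^{-1}\ge(1+\eps'/3)^{-3}$. The last inequality uses $\log_2T\ge2$. Lemma \ref{lem:stop} gives $\E\,e^{D_\sigma(\theta,\x^\circ)}\le e^M$, so (i) has probability at most $e^{-\alpha^2}$ by Markov's inequality.

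\emph{(ii) $\LB\le\OPT$ but $\phi(\hat{\x})<(c-\eps)\phi(\x^*)$.} On this event, $\mu=\tau\phi(\x^*)\ge2\kappa^2/\eps^2$ by line 7. Take the constants
\[
s=\frac{\eps\beta}{c\kappa},\qquad r=\frac{\eps\alpha}{\kappa},\qquad\text{so that }\ c(s+r)=\eps .
\]
Taylor's formula gives $e^s-1\le s+s^2e^s/2$ and $1-e^{-r}\ge r-r^2/2$. Also $(c-\eps)e^s\le c(1-s)e^s\le c$. Hence, on event (ii),
\begin{align*}
\tfrac1sD_s(\tau,\hat{\x})&\ge F_\tau(\hat{\x})-(c-\eps+cs/2)\mu,\\
\tfrac crD_{-r}(\tau,\x^*)&\ge-cF_\tau(\x^*)+(c-cr/2)\mu .
\end{align*}
Add these inequalities and use $F_\tau(\hat{\x})\ge cF_\tau(\x^*)$ from Lemma \ref{lem:greedy}. The sum of the left sides is at least
\[
\frac{\eps\mu}{2}\ \ge\ \frac{\kappa(\beta+c\alpha)}{\eps}\ =\ \frac1s(M+\alpha^2)+\frac cr\,\alpha^2 .
\]
In other words, $Y\ge\alpha^2$, where $Y$ is the average of $D_s(\tau,\hat{\x})-M$ and $D_{-r}(\tau,\x^*)$ with weights proportional to $1/s$ and $c/r$. The exponential of each of these two terms has mean at most $1$, by Lemma \ref{lem:stop} with $\mathcal Y=\X_k$ and $\mathcal Y=\{\x^*\}$. By convexity $\E\,e^Y\le1$. So (ii) has probability at most $e^{-\alpha^2}$ by Markov's inequality.
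\end{proof}

\subsection{Sandwich Approximation Framework}
Put $\rho=(1-\gamma)/(1+\gamma)$. Let $\x_L^*$ and $\x_A^*$ maximize $\lo$ and $f$ over the feasible strategies. Algorithm \ref{alg:sand} compares three candidates. In \cite{gcw}, $\x_A$ is found by lattice-Greedy on a sample estimate of $f$. We use only its feasibility.

\begin{algorithm}[!t]
\caption{\textbf{Sandwich Approximation}}\label{alg:sand}
\begin{algorithmic}[1]
\STATE $\x_L\leftarrow$ IMM$(R^L)$, and keep $\LB$ from this call
\STATE $\x_A\leftarrow$ any feasible strategy
\STATE $\x_U\leftarrow$ IMM$(R^U)$
\FOR{$\x\in\{\x_L,\x_A,\x_U\}$}
\STATE $a(\x)\leftarrow a_0(\x)$ if this is positive, else $\rho(c-\eps)\LB$
\STATE Compute $\dot f(\x)$ from fresh simulations, as in (\ref{eq:mc}) with $a=a(\x)$
\ENDFOR
\RETURN the candidate $\x_{sand}$ with the largest $\dot f$
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\cite[Theorem 14]{gcw}}]\label{thm:main}
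Suppose that $T\ge4$ and $\lo(\x_L^*)>0$. Under the IC-model and the LT-model, with probability at least $1-2T^{-\ell}-3\delta$, Algorithm \ref{alg:sand} returns a feasible strategy with
\begin{multline*}
f(\x_{sand})\ge\max\left\{\frac{f(\x_U)}{\up(\x_U)},\frac{\lo(\x_L^*)}{f(\x_A^*)}\right\}\\
\cdot\frac{1-\gamma}{1+\gamma}\left(1-\frac1e-\eps\right)f(\x_A^*).
\end{multline*}
\end{thm}
\begin{proof}
By Lemma \ref{lem:bounds}, Theorem \ref{thm:imm} applies to both calls of IMM. Apply (\ref{eq:mc}) conditionally on lines 1--3. With the stated probability, both calls succeed and $|\dot f(\x)-f(\x)|\le\gamma a(\x)$ for all three candidates. We work on this event.

Let $\x_{max}$ be the candidate with the largest true value, and put $B=f(\x_{max})$. By Lemma \ref{lem:bounds},
\begin{align*}
B&\ge\lo(\x_L)\ge(c-\eps)\lo(\x_L^*)\ge(c-\eps)\LB,\\
B&\ge\frac{f(\x_U)}{\up(\x_U)}\,\up(\x_U)\ge\frac{f(\x_U)}{\up(\x_U)}\,(c-\eps)f(\x_A^*).
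\end{align*}
The second line uses $\up(\x_U)\ge(c-\eps)\up(\x_A^*)\ge(c-\eps)f(\x_A^*)>0$.

It remains to show that $f(\x_{sand})\ge\rho B$. By the first line, every candidate has $a(\x)\le\max\{f(\x),\rho B\}$. If $f(\x_{sand})<\rho B$, then
\[
\dot f(\x_{sand})<(1+\gamma)\rho B=(1-\gamma)B\le\dot f(\x_{max}),
\]
which contradicts the choice of $\x_{sand}$.
\end{proof}

\section{Discussion}
\subsection{Comparison of the Statements}
We read two misprints of \cite{gcw} in the evident way: the letter $B$ in its pseudocode is $k$, and the second set of an RE-sample is rooted at $v$. For $K\ge2$, our algorithms agree with those of \cite{gcw} on every run on which the latter return. They differ only where \cite{gcw} would ask for infinitely many samples.
\begin{enumerate}
\item In \cite{gcw} the doubling loop is cut off after $\log_2T-1$ rounds. If no test has succeeded, then $\LB=0$ and $\lambda^*/\LB$ is infinite. We let the loop continue. That failure is certain when $T<4$ or $\lo(\x_L^*)=0$, so our two hypotheses lose nothing.
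\item The number of simulations in \cite{gcw} is infinite when $a_0(\x)=0$. Line 5 of Algorithm \ref{alg:sand} supplies a finite number.
\end{enumerate}
The success probability is left implicit in \cite[Theorem 14]{gcw}. Ours is the one obtained by adding the failure probabilities stated there for the two IMM calls and the three estimates.

\begin{rem}
For $K=1$, the formula of \cite{gcw} gives $M=0$, and a correction is necessary. Take $m$ disjoint edges of strength $1$ that are always live. Let one action seed the tails of a fixed half of the edges. For every set of $m/100$ edges, let another action seed their tails. Then $\lo=f=\up$. With $M=0$, $\ell=1$ and $\eps=\gamma=0.1$, each stage draws $\Theta(\ln m)$ samples, and for large $m$ some small action covers them all. With probability tending to $1$ the large action does not. All three greedy candidates then achieve only $1/50$ of the optimum.
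\end{rem}

\subsection{Comparison of the Proofs}
The shortest earlier route that we know combines \cite{gcw} with \cite{cwy,imm,issue}. It contains the facts in Lemmas \ref{lem:bounds} and \ref{lem:greedy} and the sandwich comparison. For Theorem \ref{thm:imm} it uses:
\begin{enumerate}
\item two quoted martingale tail inequalities \cite[Corollaries 1, 2]{imm};
\item an analysis at a fixed sample size \cite[Lemmas 3, 4 and Theorem 1]{imm};
\item separate lemmas for rounds with $y$ above and below $\OPT$, combined over all rounds \cite[Lemmas 6, 7 and Theorem 2]{imm}, with details in the appendix of \cite{issue};
\item a conditioning argument that passes from fixed to random sample sizes \cite[Sec.\ 3.1]{issue}.
\end{enumerate}
Here Lemma \ref{lem:stop} replaces the first item, and computations (ii) and (i) replace the second and third. The fourth is not needed. Moreover, the earlier route gives failure probability $2T^{-\ell}$ per call unless $\ell$ is enlarged \cite[Sec.\ 2.2]{issue}. Ours gives the $T^{-\ell}$ stated in \cite{gcw}. We also never use the submodularity of the two bounds, or its transfer from sets to the lattice \cite[Lemmas 3--5]{gcw}.

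\begin{rem}
Suppose that line 7 of Algorithm \ref{alg:imm} keeps the old samples, and adds new ones until there are more than $\lambda^*/\LB$. The final count is still a stopping time, so the proof is unchanged. Now let $T=|V|$, let $R=R_{\rm g}(v)$ for a uniform node $v$, and replace $\X_k$ with the $k$-subsets of $V$, so that $M=\ln\binom{|V|}{k}$. This is the original IMM \cite{imm}, except that IMM cuts off the loop and then sets $\LB=1$. That value is at most $\OPT$, so event (i) can occur only after a successful test, and the proof again applies. Thus IMM is correct without modification, which answers the question in \cite[Sec.\ 4]{issue}.
\end{rem}

\section{Conclusion}
We gave a short proof of the sandwich guarantee of Guo, Chen and Wu for CAM. One exponential moment bound, taken at the time when sampling stops, controls both stages of IMM. The proof uses nothing about the law of the realization, so it holds for every diffusion model with a live-edge description.

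\begin{thebibliography}{18}
\bibitem{kkt} D. Kempe, J. Kleinberg, and \'E. Tardos, ``Maximizing the spread of influence through a social network,'' \emph{Theory of Computing}, vol.~11, pp.~105--147, 2015.
\bibitem{wang} Z. Wang, Y. Yang, J. Pei, and E. Chen, ``Activity maximization by effective information diffusion in social networks,'' arXiv:1610.07754.
\bibitem{gcw} J. Guo, T. Chen, and W. Wu, ``Continuous activity maximization in online social networks,'' arXiv:2003.11677.
\bibitem{imm} Y. Tang, Y. Shi, and X. Xiao, ``Influence maximization in near-linear time: A martingale approach,'' in \emph{Proc. SIGMOD}, 2015.
\bibitem{issue} W. Chen, ``An issue in the martingale analysis of the influence maximization algorithm IMM,'' arXiv:1808.09363.
\bibitem{cwy} W. Chen, R. Wu, and Z. Yu, ``Scalable lattice influence maximization,'' arXiv:1802.04555.
\bibitem{borgs} C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, ``Maximizing social influence in nearly optimal time,'' in \emph{Proc. SODA}, 2014.
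\bibitem{sed} S. Seddighin, ``Maximizing social influence in almost linear time,'' arXiv:2609.36236.
\bibitem{zhang} Z. Zhang, ``Budget-independent influence maximization in nearly linear time,'' arXiv:2609.23604.
\bibitem{lu} W. Lu, W. Chen, and L. V. S. Lakshmanan, ``From competition to complementarity: Comparative influence diffusion and maximization,'' \emph{Proc. VLDB Endowment}, vol.~9, no.~2, 2015.
\bibitem{xchen} X. Chen, ``Influence minimization made simple,'' arXiv:2612.45067.
\bibitem{opim} J. Tang, X. Tang, X. Xiao, and J. Yuan, ``Online processing algorithms for influence maximization,'' in \emph{Proc. SIGMOD}, 2018.
\bibitem{soma} T. Soma and Y. Yoshida, ``A generalization of submodular cover via the diminishing return property on the integer lattice,'' in \emph{Proc. NIPS}, 2015.
\bibitem{nwf} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Mathematical Programming}, vol.~14, pp.~265--294, 1978.
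\bibitem{ville} J. Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{howard} S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, ``Time-uniform Chernoff bounds via nonnegative supermartingales,'' \emph{Probability Surveys}, vol.~17, pp.~257--317, 2020.
\bibitem{nguyen} H. Nguyen, P. Thai, M. Thai, T. Vu, and T. Dinh, ``Approximate $k$-cover in hypergraphs: Efficient algorithms, and applications,'' arXiv:1901.07928.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\end{thebibliography}
\end{document}
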